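\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Gini}{\mathrm{Gini}}
\newcommand{\be}{\mathbf{e}}

\title{Online AUC Optimization subject to AUC-based Fairness Constraints\\ in Arbitrary Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study AUC maximization under AUC-based fairness constraints when data points arrive in an arbitrary order and each receives an irrevocable, finite-precision score. Performance is the excess of the AUC over $1/2$. The benchmark is the best model in a finite class that is fair on the whole stream. If parity is required at every threshold, no positive fraction of this benchmark can be guaranteed. We show that AUC-based fairness behaves differently.

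For $m$ overlapping binary attributes with group AUC or average equality gap constraints, we give an algorithm that is asymptotically fair whenever the groups have non-vanishing shares. If the two classes also have non-vanishing shares, it attains a fraction $\Omega(\nu m^{-3/2}/\sqrt{\log(1/\epsilon)})$ of the benchmark, up to an additive $O(\epsilon)+o(1)$. Here $\nu$ measures how balanced and how detectable the attributes are. For $m\ge16$ and a small fairness tolerance, no algorithm can guarantee a fraction above $O(\nu m^{-3/2}\log m)$.

For two observed groups and vanishing tolerance, we find the exact optimal fraction for the group AUC, inter-group pairwise and average equality gap metrics, provided the protected group is at most $37\%$ of each class. For group AUC it is $q/(2-q)$, where $q$ is the protected share.
\end{abstract}

\section{INTRODUCTION}

Risk scores are often issued to one person at a time and audited afterwards. The audit may compare AUCs between groups, which does not require choosing a threshold. Yao, Lin and Yang (2023) formulated training as AUC maximization under such constraints. Their goal was a method that accepts data points singly and in any sequence. Their convergence theorems, however, assume independent samples from a fixed distribution, and they concern a quadratic surrogate of each AUC.

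This leaves the motivating question open. \emph{If the order is arbitrary, can the scores that are actually issued be both fair and informative, as measured by the true AUCs?}

There is reason to expect a negative answer. A model that is fair on the whole stream may favor one group early and the other group late. An online learner does not know which imbalance to accept first. For threshold-based parity this obstacle is fatal: a fair learner cannot guarantee any advantage over random scoring, even when a good fair classifier exists (Proposition~\ref{prop:threshold}).

We show that the answer is positive for three standard AUC-based metrics, and we determine the cost of an arbitrary order. We measure performance by $\Gini=2\AUC-1$ and compare with the best fair model in a finite class. The guaranteed fraction of that model's Gini is the \emph{competitive ratio}.

\begin{itemize}
\item \textbf{Many overlapping groups.} Consider group AUC constraints, or average equality gap constraints within one class, on $m$ binary attributes. The attributes need not be observed at scoring time. Theorem~\ref{thm:upper} gives a ratio of order $\nu m^{-3/2}/\sqrt{\log(1/\epsilon)}$, up to an additive term of order $\epsilon$ and a sampling error. The balance $\nu$ does not depend on the order. Theorem~\ref{thm:lower} shows that the dependence on $\nu$ and $m$ is optimal up to logarithms, for $m\ge16$ and small tolerance. For the best possible balance the ratio is $m^{-2}$ up to logarithms, although there are $2^m$ intersections.
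\item \textbf{Two observed groups.} For vanishing tolerance, Theorem~\ref{thm:two} determines the ratio within a factor of two for every weighted average of cross-group AUCs. The ratio is exact when the protected group is at most $37\%$ of each class. For example, it is $1/5$ for group AUC with a protected share of $1/3$.
\end{itemize}

The positive results use a feature of rankings that binary decisions lack: a new score can be placed \emph{between} old ones. If the old points are arranged suitably, this choice offsets the unfairness created by the new point, and it is made with hindsight. Our algorithm therefore treats the ranking as a memory in which it stores a linear sketch of the past. The exponent $3/2$ reflects how much of an $m$-dimensional sketch a single linear order can hold.

\section{RELATED WORKS}

AUC-based fairness metrics were proposed by Borkan et al.\ (2019), Kallus and Zhou (2019) and Beutel et al.\ (2019). Training under them was studied by Narasimhan et al.\ (2020), Vogel et al.\ (2021) and Yao et al.\ (2023), and post-processing by Cui et al.\ (2023). These works use a fixed dataset or independent samples. Vogel et al.\ observed that equal AUCs can hide disparities at individual thresholds. Our algorithms use this slack, and Proposition~\ref{prop:threshold} shows that they must. Work on online AUC maximization (Zhao et al., 2011; Kar et al., 2013; Ying et al., 2016) controls a surrogate loss of the current model and has no fairness constraints.

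The closest results concern online learning with adversarial long-term constraints. Mannor et al.\ (2009) showed that vanishing regret against the best feasible action is impossible, and our two-group lower bounds adapt their two-phase construction. Positive competitive ratios are known for packing constraints (Immorlica et al., 2022) and when some action satisfies the constraints with a margin in every round (Castiglioni et al., 2022). Parity is two-sided, and its margin vanishes with the tolerance, whereas our ratios do not. Blum et al.\ (2018) and Chzhen et al.\ (2021) study adversarial online learning under fairness criteria that are not pairwise.

We borrow three ideas. Replacing outcomes by forecasts that pass prescribed tests is defensive forecasting (Vovk et al., 2005), and using such forecasts for constrained optimization follows Hu et al.\ (2023). The determinant potential in Lemma~\ref{lem:sketch} is the one behind online leverage scores and Lewis weights (Cohen et al., 2016; Woodruff and Yasuda, 2023). The geometry in Theorem~\ref{thm:lower} is that of online search for a hyperplane: a curve whose convex hull contains the unit ball of $\R^m$ has length about $m^{3/2}$ at least (Antoniadis et al., 2022; Bansal et al., 2023). We prove the versions that we need.

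\section{PRELIMINARIES}

There are $T$ rounds, and $T$ is known. In round $t$ an adversary, who has seen all earlier scores, chooses a data point $\mathbf z_t=(\xi_t,\zeta_t,\gamma_t)$. It consists of features $\xi_t$, a label $\zeta_t\in\{\pm1\}$ and sensitive attributes $\gamma_t\in\{\pm1\}^m$. The learner sees $\xi_t$, issues a possibly random score $s_t$, and then sees $\mathbf z_t$. The attributes are \emph{observed} if $\gamma_t$ is part of $\xi_t$.

Let $\sgn0=0$. For sets $\mathcal G$ and $\mathcal G'$ containing $n$ and $n'$ points of the stream, define
\[
\AUC_s(\mathcal G,\mathcal G')=\frac12+\frac1{2nn'}\sum_{\mathbf z_t\in\mathcal G}\ \sum_{\mathbf z_j\in\mathcal G'}\sgn(s_t-s_j).
\]
Statements about an AUC presuppose that $n,n'>0$. The classes $\mathcal D_\pm=\{\zeta=\pm1\}$ contain $n_\pm$ points, and $\Gini(s)=2\AUC_s(\mathcal D_+,\mathcal D_-)-1$. A model $h$ is evaluated through the scores $h(\xi_t)$.

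\begin{assumption}[Finite precision]\label{ass:prec}
The scores lie in a set $\mathcal S_T\subset\R$ fixed in advance, with $\ln|\mathcal S_T|=o(T)$.
\end{assumption}

Without such a restriction the problem degenerates. A learner could put every score between the highest negative and the lowest positive seen so far, and obtain an AUC of one from pure noise. Our algorithms use $O(mT)$ score values.

\begin{assumption}[Finite class]\label{ass:class}
The learner is given a class $\mathcal H$ of models and a set $\mathcal F$ of $N<\infty$ functions from features to $[-1,1]$. The set $\mathcal F$ contains the constant $1$ and the function $\sgn(h(\cdot)-c)$ for every $h\in\mathcal H$ and every value $c$ of $h$.
\end{assumption}

Both assumptions hold throughout. The error terms depend only on $\ln N$, so discretized parametric models are covered. We write $C$ for absolute constants. Given a failure probability $\delta\in(0,1)$, set
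\[
D=m+2,\qquad \eta_T=\sqrt{\ln(DNT/\delta)/T}.
\]

\section{OVERLAPPING-GROUP CASE}

Fix a reference population $\mathcal R$, which is either the whole space, $\mathcal D_+$ or $\mathcal D_-$. Let $\mathcal G_k^\pm=\mathcal R\cap\{\gamma_k=\pm1\}$.

\begin{definition}
Scores are \emph{$\kappa$-fair} if $|\AUC_s(\mathcal G_k^+,\mathcal G_k^-)-\frac12|\le\kappa$ for $k=1,\dots,m$.
\end{definition}

For the whole space this is group AUC fairness. For $\mathcal D_\pm$ it is the positive or negative average equality gap, up to normalization. These are Examples 1 and 4 of Yao et al.\ (2023).

Let $b_t=\mathbb I\{\mathbf z_t\in\mathcal R\}$, $x_t=b_t(1,\gamma_t)$ and $a_t=(x_t,\zeta_t)\in\R^D$. Coordinates are numbered $0,\dots,m+1$, with basis vectors $\be_l$.

\begin{definition}
The \emph{balance} of a stream is
\[
\nu=\min_{\|\lambda\|_1=1}\ \max_{f\in\mathcal F}\ \frac1T\Big|\sum_{t=1}^Tf(\xi_t)\,\lambda^\top x_t\Big|.
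\]
\end{definition}

When the attributes are observed, we include in $\mathcal F$ the $2^{O(m^2)}$ linear threshold functions of $\gamma$. Then
\begin{equation}\label{eq:nu}
\nu=\min_{\|\lambda\|_1=1}\frac1T\sum_t|\lambda^\top x_t|.
\end{equation}
For one observed attribute, $\nu T$ is the size of the smaller of $\mathcal G_1^\pm$. Choosing $\lambda$ with random signs shows that always $\nu\le(m+1)^{-1/2}$. Observed, independent, uniform attributes attain this order when $\mathcal R$ has a constant share.

All the AUCs in this section are encoded by
\begin{equation}\label{eq:V}
V_l(s)=\sum_{t,j}\sgn(s_t-s_j)\,a_{t,l}b_j=\sum_{j<t}\sgn(s_t-s_j)(a_{t,l}b_j-a_{j,l}b_t).
\end{equation}
Let $\Pi_k$ be the product of the sizes of $\mathcal G_k^+$ and $\mathcal G_k^-$. Let $\chi=2$ if $\mathcal R$ is the whole space and $\chi=1$ otherwise. Then
\begin{equation}\label{eq:dict}
V_0=0,\qquad V_k=4\Pi_k\big(\AUC(\mathcal G_k^+,\mathcal G_k^-)-\tfrac12\big),\qquad V_{m+1}=\chi\, n_+n_-\,\Gini .
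\end{equation}
A superscript $(n)$ restricts a quantity to the first $n$ points.

The algorithm has three components, whose proofs are in Appendix~\ref{app:lemmas}. The first replaces the unknown vector $a_t$ by a forecast.

\begin{lemma}[Defensive forecasting]\label{lem:forecast}
Suppose that in round $t$ the learner knows a compact convex set $\mathcal C_t\subset[-1,1]^D$ containing $a_t$, and $J$ continuous tests $\phi_{t,i}:\mathcal C_t\to\R^D$ with $\|\phi_{t,i}\|_1\le1$. It can choose $\hat a_t\in\mathcal C_t$ so that, for all $i$ and $n\le T$,
\[
\Big|\sum_{t\le n}\phi_{t,i}(\hat a_t)^\top(a_t-\hat a_t)\Big|\le E:=2\sqrt{2T\ln(2J)}.
\]
\end{lemma}

The second component lets a score write a vector $v$ into the ranking and read earlier vectors in a direction $\theta$. There are $2D+1$ \emph{lanes}, numbered $1,\dots,2D+1$. One is idle, and the others are named $(i,\sigma)$, where $i$ is a coordinate and $\sigma=\pm1$. Given $\|\theta\|_2,\|v\|_2\le1$, choose a lane and an offset $o\in\{\pm1\}$ from the following exclusive options.
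\begin{itemize}
\item \emph{Write.} For each $(i,\sigma)$, with probability $|v_i|/(4\sqrt D)$ take lane $(i,\sigma)$ and $o=-\sigma\sgn v_i$.
\item \emph{Read.} For each $i$, with probability $|\theta_i|/(2\sqrt D)$ take lane $(i,\sgn\theta_i)$ and a uniform $o$.
\item Otherwise take the idle lane and a uniform $o$.
\end{itemize}
Writing and reading each have total probability at most $1/2$. Let $P$ be the lane number times an independent uniform sign, and let $\mathcal L(\theta,v)$ be the law of $(P,o)$. Put $\beta=1/(16D)$.

\begin{lemma}[Rankings as memory]\label{lem:encode}
For $j<t$, integers $P,P'$ and offsets $o,o'$,
\[
\sgn\Big(P+\frac o{3t}-P'-\frac{o'}{3j}\Big)=\sgn(P-P')-o'\,\mathbb I\{P=P'\}.
\]
If $(P,o)\sim\mathcal L(\theta,v)$ and $(P',o')\sim\mathcal L(\theta',v')$ are independent, this quantity has mean $\beta\,\theta^\top v'$.
\end{lemma}

The mean involves only what the later point reads and what the earlier point wrote. The third component decides what to write. It shows that one unit vector per point retains the $\ell_1$ norm of every linear function of the past.

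\begin{lemma}[Online sketch]\label{lem:sketch}
Let $\hat a_1,\dots,\hat a_T\in[-1,1]^D$ be nonzero and let $\epsilon\in(0,\frac12]$. Starting from $S_0=0$, define
\[
M_{t-1}=\epsilon TI+S_{t-1},\qquad v_t=\frac{M_{t-1}^{-\top}\hat a_t}{\|M_{t-1}^{-\top}\hat a_t\|_2},\qquad S_t=S_{t-1}+v_t\hat a_t^\top .
\]
Every $M_t$ is invertible. With $\Gamma=\sqrt{\frac D2\ln(1+1/\epsilon)}\ge1$, all $n\le T$ and $u\in\R^D$ satisfy
\[
\sum_{t\le n}|\hat a_t^\top u|\le\Gamma\big(\|S_nu\|_2+\epsilon T\|u\|_2\big).
\]
\end{lemma}

By \eqref{eq:V} and Lemma~\ref{lem:encode}, a point with vector $a$ that reads in direction $\theta$ is predicted to change $V_l$ by
\begin{equation}\label{eq:I}
I_{t,l}(\theta,a)=\beta\,\theta^\top S_{t-1}(a_l\be_0-a_0\be_l).
\end{equation}
Algorithm~\ref{alg:main} greedily increases $V_{m+1}$ while limiting the change in each $V_k$. Let $\mathcal C_t$ be the convex hull of the values that $a_t$ can take given $\xi_t$. It excludes $0$, since its elements satisfy $a_0=1$ or, for $\mathcal R=\mathcal D_\pm$, $2a_0\mp a_{m+1}=1$.

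\begin{algorithm}[ht]
\caption{Fair scoring in arbitrary order}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mathcal F$, $\kappa\ge0$, $\epsilon\in(0,\frac12]$. Set $S_0=0$.
\For{$t=1,\dots,T$}
\State Observe $\xi_t$. Set $M_{t-1}=\epsilon TI+S_{t-1}$ and $K_{t,k}=1+4\kappa\Pi_k^{(t-1)}/T$.
\State For $a\in\mathcal C_t$, define $v(a)=M_{t-1}^{-\top}a/\|M_{t-1}^{-\top}a\|_2$ and
\[
\theta(a)=\arg\max\big\{I_{t,m+1}(\theta,a)-\|\theta\|_2^2:\ \|\theta\|_2\le1,\ |I_{t,k}(\theta,a)|\le K_{t,k}\text{ for }1\le k\le m\big\}.
\]
\State Choose $\hat a_t$ by Lemma~\ref{lem:forecast} with the following tests, for all $f\in\mathcal F$ and coordinates $i,l$:
\[
\text{(T1) } f(\xi_t)\be_l,\qquad\text{(T2) } v_i(a)\be_l,\qquad\text{(T3) the gradient of }a'\mapsto I_{t,l}(\theta(a),a')/T.
\]
\State Set $\theta_t=\theta(\hat a_t)$, $v_t=v(\hat a_t)$ and $S_t=S_{t-1}+v_t\hat a_t^\top$.
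\State Draw $(P_t,o_t)\sim\mathcal L(\theta_t,v_t)$, issue $s_t=P_t+o_t/(3t)$, and observe $\mathbf z_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The program defining $\theta(a)$ is strictly concave, and $\theta=0$ is strictly feasible. Hence $\theta(a)$ is continuous by the maximum theorem. All tests have $\ell_1$ norm at most one, so Lemma~\ref{lem:forecast} applies with $E=O(T\eta_T)$.

\begin{theorem}\label{thm:upper}
Against any adversary, Algorithm~\ref{alg:main} satisfies both of the following with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For all $k$ and $n\le T$,
\[
\Big|\AUC_s^{(n)}(\mathcal G_k^+,\mathcal G_k^-)-\frac12\Big|\le\kappa+C\eta_T\frac{T^2}{\Pi_k^{(n)}}.
\]
\item[(ii)] For every $h\in\mathcal H$ that is $\kappa$-fair on the whole stream,
\[
\Gini(s)\ge\frac{\nu\,\Gini(h)}{408\,(m+2)^{3/2}\sqrt{\ln(1+1/\epsilon)}}-(\epsilon+C\eta_T)\frac{T^2}{n_+n_-}.
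\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm does not know $\nu$, and nothing is assumed about the balance of any prefix. The model $h$ may be very unfair before the end of the stream. The next theorem, proved in Appendix~\ref{app:lower}, applies even to learners that are audited only at the end.

\begin{theorem}\label{thm:lower}
Let $m\ge16$ and $0<\nu_0\le1/(4\sqrt m)$, and take any of the three reference populations. There are $2^m$ two-valued models and a random stream, which has observed attributes and does not react to the scores, with the following property. For every $\kappa>0$, every learner and all large $T$, with probability at least $1/2$:
\begin{enumerate}
\item[(i)] the balance is at least $\nu_0$, and one of the models $h$ is $\kappa$-fair with $\Gini(h)\ge\nu_0/(2\sqrt m)$;
\item[(ii)] either $s$ is not $(4\nu_0^2/m^2)$-fair, or $\Gini(s)\le C\nu_0m^{-3/2}(\ln m)\,\Gini(h)$.
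\end{enumerate}
\end{theorem}

On these streams, Theorem~\ref{thm:upper} with $\epsilon$ polynomially small in $\nu_0/m$ gives a ratio of order $\nu_0m^{-3/2}/\sqrt{\ln(m/\nu_0)}$. The two bounds therefore differ only by logarithms.

\section{TWO-GROUP CASE}

Now let $m=1$ and suppose the attribute is observed. Write $A$ for the protected group and $B$ for the other group. For $y\in\{+,-\}$, the cells $A_y=A\cap\mathcal D_y$ and $B_y=B\cap\mathcal D_y$ have sizes $n_y^A,n_y^B>0$. Put $X_{yy'}(s)=2\AUC_s(A_y,B_{y'})-1$.

\begin{definition}
A \emph{cross-group metric} is $\Delta_c(s)=|\sum_{y,y'}c_{yy'}X_{yy'}(s)|$, where $c$ is a probability vector that may depend continuously on the cell proportions.
\end{definition}

Up to positive factors, this includes group AUC fairness ($c_{yy'}\propto n^A_yn^B_{y'}$), inter-group pairwise fairness ($c_{+-}=c_{-+}=\frac12$) and the average equality gaps ($c_{++}=1$ or $c_{--}=1$). Let $c_{y\cdot}$ and $c_{\cdot y}$ be the marginals of $c$, and define
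\[
\rho_A=\Big(1+2\sum_yc_{y\cdot}\frac{n^B_y}{n^A_y}\Big)^{-1},\qquad
\rho_B=\Big(1+2\sum_yc_{\cdot y}\frac{n^A_y}{n^B_y}\Big)^{-1}.
\]
Algorithm~\ref{alg:two} sorts group $A$ in a middle band. It sorts two random halves of group $B$ in bands above and below. It does not depend on $c$.

\begin{algorithm}[ht]
\caption{Fair scoring for two observed groups}\label{alg:two}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Choose a forecast $\hat\zeta_t\in[-1,1]$ by the scalar case of Lemma~\ref{lem:forecast}, with the tests
\[
\mathbb I\{\mathbf z_t\in G\}f(\xi_t)\quad\text{and}\quad \mathbb I\{\mathbf z_t\in G\}\,\E[\sgn(s_t-\varsigma)\mid\hat\zeta_t],\qquad G\in\{A,B\},\ f\in\mathcal F,\ \varsigma\in\mathcal S_T.
\]
\State Round $\hat\zeta_t$ at random, without bias, to an adjacent multiple $g_t$ of $1/T$.
\State In group $A$, issue $s_t=g_t$. In group $B$, issue $s_t=g_t+3o_t$ with an independent uniform sign $o_t$.
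\EndFor
\end{algorithmic}
\end{algorithm}

Here $\mathcal S_T$ is the set of $3(2T+1)$ possible scores. Random rounding makes the tests continuous.

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(i)] Against any adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:two} has $|X_{yy'}(s)|\le C\eta_TT/n^B_{y'}$ for all $y,y'$. On the same event, for every $c$ and every $h\in\mathcal H$,
\[
\Gini(s)\ge\min\{\rho_A,\rho_B/2\}\,\big(\Gini(h)-\Delta_c(h)\big)-C\eta_T\frac{T^2}{n_+n_-}.
\]
\item[(ii)] Fix a cross-group metric, positive cell proportions, a neighborhood of them, and a number $\rho$ exceeding $\min\{\rho_A,\rho_B\}$ at these proportions. There are $g,\kappa_0>0$, two models and a random stream that does not react to the scores, such that the following holds for every learner with probability at least $\frac12-o(1)$. The cell proportions lie in the neighborhood. One of the models $h$ has $\Delta_c(h)=o(1)$ and $\Gini(h)\ge g$. Either $\Delta_c(s)>\kappa_0$ or $\Gini(s)\le\rho\,\Gini(h)$.
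\end{enumerate}
\end{theorem}

As the tolerance vanishes, the optimal ratio is therefore exactly $\rho_A$ whenever $\rho_A\le\rho_B/2$. If group $A$ is at most a fraction $q$ of each class, then $\rho_A\le q/(2-q)$ and $\rho_B\ge(1-q)/(1+q)$. So the condition holds for $q\le(\sqrt{33}-5)/2=0.372\ldots$.

For group AUC, $\rho_A=q/(2-q)$, where $q$ is the overall share of $A$. For an average equality gap the same formula holds with the share in the relevant class. For inter-group pairwise fairness, $\rho_A=(1+n^B_+/n^A_++n^B_-/n^A_-)^{-1}$.

Finally, no positive ratio survives if parity is imposed at all thresholds. Let $\mathrm{KS}(s)$ be the largest difference, over all thresholds, between the acceptance rates of $A$ and $B$. For binary decisions it is the demographic parity gap.

\begin{proposition}\label{prop:threshold}
There are two classifiers and a random stream with two observed groups of equal size such that the following holds for every learner with probability at least $\frac12-o(1)$. One classifier $h$ has $\mathrm{KS}(h)=o(1)$ and $\Gini(h)=\frac4{15}+o(1)$, while $\Gini(s)\le C\,\mathrm{KS}(s)+o(1)$.
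\end{proposition}

Both results are proved in Appendix~\ref{app:two}.

\section{CONCLUSION and LIMITATION}

For group AUC and average equality gap constraints on balanced attributes, a learner can issue fair scores in any arrival order and retain part of the performance of the best fair model in a finite class. We determined this part up to logarithms for many attributes. For two observed groups with a sufficiently small protected share we determined it exactly, including for inter-group pairwise fairness. Parity at all thresholds admits no such guarantee.

Several questions remain. We do not know whether the factor $\sqrt{\ln(1/\epsilon)}$ is necessary, or what the exact ratio is for two groups of similar size. Intra-group and background-subgroup metrics are not covered. Our forecasts enumerate $\mathcal F$, and for unobserved attributes they require a multidimensional fixed point, so we make no claim of computational efficiency. The algorithms are randomized, are designed for the worst case, and are not meant to be optimal on independent samples. In view of Proposition~\ref{prop:threshold}, their guarantees should not be read as fairness of the decisions obtained by thresholding the scores.

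\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1em}\setlength{\itemindent}{-1em}\setlength{\itemsep}{0pt}}
\item A. Antoniadis, R. Hoeksma, S. Kisfaludi-Bak and K. Schewior. Online search for a hyperplane in high-dimensional Euclidean space. \emph{Information Processing Letters}, 2022.
\item N. Bansal, J. Kuszmaul and W. Kuszmaul. A nearly tight lower bound for the $d$-dimensional cow-path problem. \emph{Information Processing Letters}, 2023.
\item A. Beutel et al. Fairness in recommendation ranking through pairwise comparisons. \emph{KDD}, 2019.
\item A. Blum, S. Gunasekar, T. Lykouris and N. Srebro. On preserving non-discrimination when combining expert advice. \emph{NeurIPS}, 2018.
\item D. Borkan, L. Dixon, J. Sorensen, N. Thain and L. Vasserman. Nuanced metrics for measuring unintended bias with real data for text classification. \emph{WWW Companion}, 2019.
\item M. Castiglioni, A. Celli, A. Marchesi, G. Romano and N. Gatti. A unifying framework for online optimization with long-term constraints. \emph{NeurIPS}, 2022.
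\item E. Chzhen, C. Giraud and G. Stoltz. A unified approach to fair online learning via Blackwell approachability. \emph{NeurIPS}, 2021.
\item M. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\item S. Cui, W. Pan, C. Zhang and F. Wang. Bipartite ranking fairness through a model agnostic ordering adjustment. arXiv:2307.14668, 2023.
\item L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. \emph{ICML}, 2023.
\item N. Immorlica, K. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. \emph{Journal of the ACM}, 2022.
\item N. Kallus and A. Zhou. The fairness of risk scores beyond classification: bipartite ranking and the xAUC metric. \emph{NeurIPS}, 2019.
\item P. Kar, B. Sriperumbudur, P. Jain and H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. \emph{ICML}, 2013.
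\item S. Mannor, J. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 2009.
\item H. Narasimhan, A. Cotter, M. Gupta and S. Wang. Pairwise fairness for ranking and regression. \emph{AAAI}, 2020.
\item R. Vogel, A. Bellet and S. Cl\'emen\c{c}on. Learning fair scoring functions: bipartite ranking under ROC-based fairness constraints. \emph{AISTATS}, 2021.
\item V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\item D. Woodruff and T. Yasuda. Online Lewis weight sampling. \emph{SODA}, 2023.
\item Y. Yao, Q. Lin and T. Yang. Stochastic methods for AUC optimization subject to AUC-based fairness constraints. \emph{AISTATS}, 2023. arXiv:2212.12603.
\item Y. Ying, L. Wen and S. Lyu. Stochastic online AUC maximization. \emph{NeurIPS}, 2016.
\item P. Zhao, S. Hoi, R. Jin and T. Yang. Online AUC maximization. \emph{ICML}, 2011.
\end{list}}

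\appendix

\section{TECHNICAL LEMMAS AND THEIR PROOFS}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Let $c=\sqrt{\ln(2J)/(2T)}$, and let $Z_i$ be the sum for test $i$ before round $t$. Put $\Psi(a)=\sum_i\sinh(cZ_i)\phi_{t,i}(a)$. By Brouwer's theorem, the map $a\mapsto\mathrm{Proj}_{\mathcal C_t}(a+\Psi(a))$ has a fixed point $\hat a_t$. It satisfies $\Psi(\hat a_t)^\top(a_t-\hat a_t)\le0$.

Each increment $y_i=\phi_{t,i}(\hat a_t)^\top(a_t-\hat a_t)$ lies in $[-2,2]$. By convexity on this interval,
\[
\sum_i\cosh(c(Z_i+y_i))\le\cosh(2c)\sum_i\cosh(cZ_i)+\tfrac12\sinh(2c)\sum_iy_i\sinh(cZ_i)\le e^{2c^2}\sum_i\cosh(cZ_i).
\]
Thus $\cosh(cZ_i)\le Je^{2c^2T}$ at all times, and $|Z_i|\le\ln(2J)/c+2cT=E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
The two fractional terms differ by less than one, and $1/(3j)>1/(3t)$. This gives the identity. Since $P$ and $P'$ are symmetric and independent, $\E\sgn(P-P')=0$.

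Let $L$ and $L'$ be the lanes. Only writing biases the offset, and only reading distinguishes the probabilities of lanes $(i,+1)$ and $(i,-1)$. Hence
\[
\E[-o'\,\mathbb I\{L'=(i,\sigma)\}]=\frac{\sigma v_i'}{4\sqrt D},\qquad\sum_\sigma\sigma\Pr(L=(i,\sigma))=\frac{\theta_i}{2\sqrt D}.
\]
The idle lane contributes zero. Equal lanes give $P=P'$ with probability $1/2$. The mean is therefore $\theta^\top v'/(16D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Let $\ell_t=\|M_{t-1}^{-\top}\hat a_t\|_2$. The matrix determinant lemma gives $\det M_t=(1+\ell_t)\det M_{t-1}$, so $M_t$ is invertible by induction. Since $v_t^\top M_{t-1}=\hat a_t^\top/\ell_t$,
\[
\|M_tu\|_2^2=\|M_{t-1}u\|_2^2+(1+2/\ell_t)(\hat a_t^\top u)^2.
\]
The Cauchy--Schwarz inequality and $\ell/(2+\ell)\le\frac12\ln(1+\ell)$ now give
\[
\Big(\sum_{t\le n}|\hat a_t^\top u|\Big)^2\le\|M_nu\|_2^2\sum_{t\le n}\frac{\ell_t}{2+\ell_t}\le\frac12\|M_nu\|_2^2\,\ln\frac{\det M_n}{\det M_0}.
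\]
The singular values of $M_n$ sum to at most $D\epsilon T+T\sqrt D$. Hence $\det M_n\le(\epsilon T+T)^D$, and the logarithm is at most $D\ln(1+1/\epsilon)$. The triangle inequality for $M_nu=S_nu+\epsilon Tu$ finishes the proof.
\end{proof}

The last lemma shows that the predicted changes \eqref{eq:I} are accurate.

\begin{lemma}\label{lem:account}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for all $l$ and $n\le T$,
\[
\Big|V_l^{(n)}(s)-\sum_{t\le n}I_{t,l}(\theta_t,\hat a_t)\Big|\le CT^2\eta_T.
\]
\end{lemma}

\begin{proof}
Let $\E_t$ condition on $\mathbf z_t$ and on all earlier rounds. For each of the $4D+2$ positions $P$, put
\[
k_j(P)=\sgn(P-P_j)-o_j\mathbb I\{P=P_j\},\qquad Y_t(P)=\sum_{j<t}k_j(P)(a_{t,l}b_j-a_{j,l}b_t).
\]
Then $V_l^{(n)}=\sum_{t\le n}Y_t(P_t)$ and $|Y_t|\le2T$. Apply the maximal Azuma inequality to $O(D^2)$ martingales. With probability at least $1-\delta$, for all $n,l,P$,
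\[
\Big|\sum_{t\le n}\big(Y_t(P_t)-\E_tY_t(P_t)\big)\Big|\le CT^2\eta_T,\qquad
\Big|\sum_{j\le n}\big(k_j(P)-\E_jk_j(P)\big)a_{j,l}\Big|\le CT\eta_T .
\]
The second bound lets us replace $k_j(P)$ by $\E_jk_j(P)$ in $Y_t(P)$, uniformly in $P$. Average over the conditional law of $P_t$ and use Lemma~\ref{lem:encode}. This gives
\[
\E_tY_t(P_t)=\beta\sum_{j<t}\theta_t^\top v_j\,(a_{t,l}b_j-a_{j,l}b_t)+O(T\eta_T).
\]
By (T2), replacing each $a_j$ by $\hat a_j$ changes the main term by at most $2\beta\sqrt DE$. It then equals $I_{t,l}(\theta_t,a_t)$. By (T3), replacing $a_t$ by $\hat a_t$ changes the sum over $t\le n$ by at most $TE$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:upper}}\label{app:upper}

We work on the event of Lemma~\ref{lem:account}. Since $\Pi_k^{(t)}$ is nondecreasing, $\sum_{t\le n}K_{t,k}\le T+4\kappa\Pi_k^{(n)}$. Together with \eqref{eq:dict}, this proves (i).

For (ii), let $G_t\ge0$ be the maximum of $I_{t,m+1}(\cdot,\hat a_t)$ over the feasible set of round $t$. The quadratic term in the program costs at most one, so $V_{m+1}(s)\ge\sum_tG_t-CT^2\eta_T$. Since $36\cdot16/\sqrt2<408$, it suffices to prove the deterministic inequality
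\begin{equation}\label{eq:goal}
\sum_tG_t\ge\frac{\beta\nu}{36\Gamma}V_{m+1}(h)-\epsilon T^2-TE.
\end{equation}
(If $\Gini(h)<0$, then (ii) already follows from $G_t\ge0$.) Because $V_{m+1}(h)\le T^2/2$, the right side of \eqref{eq:goal} is nonpositive unless
\begin{equation}\label{eq:wlog}
E\le\nu T/4\quad\text{and}\quad\Gamma\epsilon\le\nu/4.
\end{equation}
Assume \eqref{eq:wlog}. Since $E\ge2$, this gives $\nu T\ge8$.

Write $\hat a_t=(\hat x_t,\hat\zeta_t)$ and $\hat b_t=\hat a_{t,0}$. By the definition of $\mathcal C_t$, we have $\|\hat x_t\|_\infty=\hat b_t\le1$. For $\lambda\in\R^{m+1}$ put
\[
u(\lambda)=(-\lambda,1),\qquad r_t(\lambda)=\hat a_t^\top u(\lambda)=\hat\zeta_t-\lambda^\top\hat x_t.
\]
We show that if the gains $G_t$ are small, then a single $\lambda$ has small residuals $r_t(\lambda)$ on the whole stream. Such a $\lambda$ certifies that no fair model is good.

\paragraph{Step 1: a final window.}
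By (T1) and the definition of $\nu$, every $\lambda$ satisfies $\sum_t|\lambda^\top\hat x_t|\ge(\nu T-E)\|\lambda\|_1$. In particular $\sum_t\hat b_t\ge3\nu T/4$. Let $t_0$ be the largest index such that $W:=\sum_{t>t_0}\hat b_t\ge\nu T/8$. Then $W\le\nu T/8+1\le\nu T/4$, so
\begin{equation}\label{eq:cond}
\sum_{t\le t_0}|\lambda^\top\hat x_t|\ge\frac{\nu T}2\|\lambda\|_1\qquad\text{for all }\lambda.
\end{equation}

Taking $\lambda=(\be_0\pm\be_k)/2$ in the definition of $\nu$ shows that each $\mathcal G_k^\pm$ has at least $\nu T$ points. By (T1) with $f=1$, at most $W+2E\le3\nu T/4$ points of $\mathcal R$ arrive after $t_0$. Each group has thus reached a quarter of its final size by time $t_0$. With $K_k=4\kappa\Pi_k/T$, we obtain
\begin{equation}\label{eq:K}
K_k\le16K_{t,k}\le(\Gamma/\beta)K_{t,k}\qquad(t>t_0).
\end{equation}
Define $Q(\lambda)=\sum_{t\le t_0}|r_t(\lambda)|+\sum_{k=1}^mK_k|\lambda_k|$. By \eqref{eq:cond} and $|\hat\zeta_t|\le1$,
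\begin{equation}\label{eq:norm}
\|u(\lambda)\|_1\le\frac3\nu+\frac{2Q(\lambda)}{\nu T}.
\end{equation}

\paragraph{Step 2: a certificate for each round.}
For $t>t_0$, set
\[
H_t=\frac{2\Gamma}\beta G_t+\frac{6\Gamma\epsilon T}\nu\,\hat b_t.
\]
Suppose first that $\hat b_t>0$. Slater's condition gives optimal multipliers $\lambda^t_1,\dots,\lambda^t_m$ for the constraints in the program defining $G_t$. Since $I_{t,0}=0$, we may choose $\lambda_0^t$ freely, and we choose it so that $r_t(\lambda^t)=0$. With $u=u(\lambda^t)$, equation \eqref{eq:I} gives $\sum_lu_lI_{t,l}(\theta,\hat a_t)=-\beta\hat b_t\theta^\top S_{t-1}u$. Strong duality therefore reads
\[
G_t=\beta\hat b_t\|S_{t-1}u\|_2+\sum_{k=1}^mK_{t,k}|\lambda_k^t|.
\]
Lemma~\ref{lem:sketch} and \eqref{eq:K} imply $\hat b_tQ(\lambda^t)\le(\Gamma/\beta)G_t+\hat b_t\Gamma\epsilon T\|u\|_1$. Insert \eqref{eq:norm} and use $2\Gamma\epsilon/\nu\le1/2$ to get
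\begin{equation}\label{eq:QH}
\hat b_tQ(\lambda^t)\le H_t.
\end{equation}

Now suppose that $\hat b_t=0$. Then $\mathcal R=\mathcal D_\pm$, $\hat x_t=0$ and $|\hat\zeta_t|=1$. The fairness constraints in round $t$ are vacuous, and $G_t=\beta\|S_{t-1}\be_0\|_2$. Lemma~\ref{lem:sketch} with $u=\be_0$, together with \eqref{eq:wlog} and \eqref{eq:cond}, gives $\Gamma G_t/\beta\ge\nu T/4$. Hence $|r_t(\lambda)|=1\le4H_t/(\nu T)$ for every $\lambda$.

\paragraph{Step 3: one certificate for the stream.}
Let $\lambda^*$ minimize $Q$ among the vectors $\lambda^t$ with $t>t_0$ and $\hat b_t>0$. For each such $t$, inequality \eqref{eq:cond} gives
\[
\|\lambda^t-\lambda^*\|_1\le\frac2{\nu T}\big(Q(\lambda^t)+Q(\lambda^*)\big)\le\frac{4Q(\lambda^t)}{\nu T}.
\]
Since $r_t(\lambda^t)=0$, we get $|r_t(\lambda^*)|\le\hat b_t\|\lambda^t-\lambda^*\|_1\le4H_t/(\nu T)$. By Step 2, the bound $|r_t(\lambda^*)|\le4H_t/(\nu T)$ thus holds for every $t>t_0$. Summing \eqref{eq:QH} also gives $WQ(\lambda^*)\le\sum_{t>t_0}H_t$. Consequently
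\begin{equation}\label{eq:F}
F:=\sum_{t\le T}|r_t(\lambda^*)|+\sum_{k=1}^mK_k|\lambda_k^*|\le\frac{12}{\nu T}\sum_{t>t_0}H_t\le\frac{12}{\nu T}\Big(\frac{2\Gamma}\beta\sum_tG_t+\frac32\Gamma\epsilon T^2\Big).
\end{equation}

\paragraph{Step 4: the benchmark.}
Let $u^*=u(\lambda^*)$ and $f_j=\sgn(h(\cdot)-h(\xi_j))\in\mathcal F$. Fairness of $h$ means $|V_k(h)|\le TK_k$. Using $V_0=0$ and (T1),
\[
V_{m+1}(h)=\sum_jb_j\sum_tf_j(\xi_t)\,a_t^\top u^*+\sum_{k=1}^m\lambda_k^*V_k(h)\le TF+TE\|u^*\|_1\le\frac32TF+\frac{3TE}\nu.
\]
The last inequality uses \eqref{eq:norm}, $Q(\lambda^*)\le F$ and \eqref{eq:wlog}. With \eqref{eq:F}, we conclude that
\[
\nu V_{m+1}(h)\le\frac{36\Gamma}\beta\sum_tG_t+27\Gamma\epsilon T^2+3TE,
\]
which implies \eqref{eq:goal}.\qed

\section{PROOF OF THEOREM~\ref{thm:lower}}\label{app:lower}

Negating labels and scores exchanges $\mathcal D_+$ and $\mathcal D_-$. We may thus assume that $\mathcal R$ is the whole space or $\mathcal D_+$. Below, $m$ and $\nu_0$ are fixed, and estimates involving $o(\cdot)$ hold with probability tending to one.

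\paragraph{The stream.}
Put $\alpha=4\nu_0\sqrt m\le1$, $\tau=\alpha/(4m)$ and $n=\lfloor(1-\tau)T\rfloor$. The first $n$ points are independent and have uniform labels. Independently of its label, such a point is \emph{mixed} with probability $\alpha$, in which case $\gamma$ is uniform on $\{\pm1\}^m$. Otherwise it is \emph{plain}, with $\gamma=\mathbf 1$. It lies in $\mathcal R$ with probability $\pi=\chi/2$.

The remaining points are \emph{late}. They all have label $+1$ and the same attribute vector $\gamma^*$, which is drawn uniformly and independently. The features of a point are its kind, its attributes and an independent number $\omega$ uniform on $[-1,1]$.

By Khintchine's inequality, a uniform $\gamma$ satisfies $\E|\lambda^\top(1,\gamma)|\ge\|\lambda\|_2/\sqrt3$. Hence \eqref{eq:nu} gives
\[
\nu\ge\frac{(1-\tau)\alpha\pi}{\sqrt{3(m+1)}}-o(1)\ge\nu_0.
\]

\paragraph{A good fair model.}
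For each value of $\gamma^*$, let $h=1$ if $\omega\le\psi$ and $h=-1$ otherwise. Here $\psi=1$ on late points, $\psi=0$ on plain points, and
\[
\psi=-\frac{\tau(1+\gamma^\top\gamma^*)}{(1-\tau)\alpha\pi}\in[-1,1]
\]
on mixed points. The conditional mean of $h$ is $\psi$, and $\E[(1+\gamma^\top\gamma^*)(1,\gamma)]=(1,\gamma^*)$ for uniform $\gamma$. Writing $h_t=h(\xi_t)$, we get $\sum_th_tx_t=o(T)$ and $\sum_th_t\zeta_t=\tau T+o(T)$.

For a model with values $\pm1$,
\[
2V_l(h)=\sum_th_ta_{t,l}\sum_jb_j-\sum_ta_{t,l}\sum_jh_jb_j.
\]
Thus $V_k(h)=o(T^2)$ for $1\le k\le m$, while $\Pi_k\ge\nu_0^2T^2$. Also $V_{m+1}(h)\ge\chi\tau T^2/4-o(T^2)$. Since $\tau=\nu_0/\sqrt m$ and $n_+n_-\le T^2/4$, this proves (i).

\paragraph{What the ranking can store.}
With probability tending to one, every vertex of the cube occurs at most $\frac32\alpha T2^{-m}$ times among the mixed points. For every unit vector $u$ and $c>0$, we then have $\sum_{\text{mixed}}e^{cu^\top\gamma_j}\le2\alpha Te^{c^2/2}$. Apply Jensen's inequality on any nonempty set $U$ of mixed points and optimize over $c$ and $u$. This gives
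\[
\Big\|\sum_{j\in U}\gamma_j\Big\|_2\le|U|\sqrt{2\ln(2\alpha T/|U|)}.
\]
Let $d=\lfloor m/8\rfloor\ge2$. For $|U|\le2\alpha T/d$ the right side is at most $L:=(2\alpha T/d)\sqrt{2\ln d}$.

Condition on the first $n$ rounds, which are independent of $\gamma^*$. Sort the mixed points of $\mathcal R$ by score. Let $y_i$ be the sum of the attribute vectors of the first $i$ of them. Cut this list into $d$ consecutive blocks of size at most $2\alpha T/d$.

Write $V=(V_1,\dots,V_m)$. Let $\mathsf P$ be the orthogonal projection whose kernel is spanned by the $d$ block sums, $\mathbf 1$ and $V^{(n)}(s)$. Each $y_i$ is a sum of whole blocks and part of one more block, so $\|\mathsf Py_i\|_2\le L$.

At most $3m^2$ indices $i$ are multiples of $\lceil\alpha T/m^2\rceil$. By Hoeffding's inequality, with probability at least $9/10$ over $\gamma^*$ they all satisfy $|\gamma^{*\top}\mathsf Py_i|\le L\sqrt{2\ln(60m^2)}$. Passing from an index to the preceding multiple changes this inner product by at most $\alpha T/m$. Markov's inequality gives
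\[
\Pr\big(\|(I-\mathsf P)\gamma^*\|_2^2\ge3m/4\big)\le\frac{4(d+2)}{3m}\le\frac13.
\]
So with probability at least $17/30$,
\begin{equation}\label{eq:geom}
\max_i|\gamma^{*\top}\mathsf Py_i|\le\frac{C\alpha T\ln m}m,\qquad\gamma^{*\top}\mathsf P\gamma^*\ge\frac m4.
\end{equation}

\paragraph{The late points.}
For a score value $\varsigma$, put
\[
w_0(\varsigma)=\sum_{j\le n}b_j\sgn(\varsigma-s_j),\qquad w(\varsigma)=\sum_{j\le n}b_j\sgn(\varsigma-s_j)\gamma_j,\qquad Z=\sum_{t>n}w_0(s_t).
\]
We have $\mathsf Pw(\varsigma)=\mathsf P(y_i+y_{i'})$, where $i$ and $i'$ count the listed points strictly and weakly below $\varsigma$. Pairs of late points contribute nothing to \eqref{eq:V}. Therefore
\[
V(s)=V^{(n)}(s)+Z\gamma^*-\sum_{t>n}w(s_t).
\]
Suppose that $s$ is $\kappa_0$-fair for $\kappa_0=4\nu_0^2/m^2=\tau\alpha/m^2$. Then $\|V(s)\|_\infty\le\kappa_0T^2$, so $|\gamma^{*\top}\mathsf PV(s)|\le m\kappa_0T^2$. Multiply the last display by $\gamma^{*\top}\mathsf P$ and use \eqref{eq:geom}. We obtain
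\[
|Z|\le C\tau\alpha T^2(\ln m)/m^2.
\]

Finally, for each $\varsigma\in\mathcal S_T$, the sum $\sum_{t\le n}\sgn(s_t-\varsigma)\zeta_t$ is a martingale with bounded increments. By Azuma's inequality and Assumption~\ref{ass:prec}, all these sums are $o(T)$ simultaneously. Hence $V_{m+1}(s)=Z+o(T^2)$. Dividing by $V_{m+1}(h)\ge\tau T^2/8$ proves (ii), because $\alpha/m^2=4\nu_0m^{-3/2}$. All the events used hold together with probability at least $17/30-o(1)$.\qed

\section{PROOFS FOR THE TWO-GROUP CASE}\label{app:two}

For $G\in\{A,B\}$ and a sequence $\phi$, define
\[
W_G(s,\phi)=\frac12\sum_{t,j\in G}\sgn(s_t-s_j)\phi_t=\frac12\sum_{j<t\text{ in }G}\sgn(s_t-s_j)(\phi_t-\phi_j).
\]
Splitting the positive--negative pairs by group gives
\begin{equation}\label{eq:split}
n_+n_-\Gini(s)=W_A(s,\zeta)+W_B(s,\zeta)+n_+^An_-^BX_{+-}(s)-n_-^An_+^BX_{-+}(s).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
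Put $W_G^*=\frac12\sum_{j<t\text{ in }G}|\hat\zeta_t-\hat\zeta_j|$.

\emph{The learner.} By the tests and Azuma's inequality, with probability at least $1-\delta$ all the sums
\[
\sum_{t\in G}\sgn(s_t-\varsigma)(\zeta_t-\hat\zeta_t),\qquad\sum_{t\in B_y}o_t,\qquad\sum_{t\in B}o_tg_t,\qquad\sum_{t\in B}o_t|g_t-\varsigma|\qquad(\varsigma\in\mathcal S_T)
\]
are $O(T\eta_T)$. Since $X_{yy'}(s)=-\sum_{t\in B_{y'}}o_t/n^B_{y'}$, the fairness bound follows, and the cross terms in \eqref{eq:split} are $O(T^2\eta_T)$.

The first family of sums and $|g_t-\hat\zeta_t|\le1/T$ give $W_G(s,\zeta)=W_G(s,g)+O(T^2\eta_T)$. In group $A$, $W_A(s,g)=W_A^*+O(T)$. In group $B$,
\[
\sgn(s_t-s_j)(g_t-g_j)=\tfrac12|g_t-g_j|+\tfrac12o_to_j|g_t-g_j|+\tfrac12(o_t-o_j)(g_t-g_j).
\]
The last two terms sum to $O(T^2\eta_T)$ by the bounds above. Hence
\begin{equation}\label{eq:gain2}
n_+n_-\Gini(s)\ge W_A^*+W_B^*/2-CT^2\eta_T.
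\end{equation}

\emph{The benchmark.} The tests give $W_G(h,\zeta)\le W_G(h,\hat\zeta)+TE\le W_G^*+TE$. Let $2d_G$ be the largest absolute difference between the means of a function $f\in\mathcal F$ on $G_+$ and on $G_-$. Writing $f_t=f(\xi_t)$,
\[
n_+^Gn_-^Gd_G=\max_f\frac14\Big|\sum_{j<t\text{ in }G}(f_t-f_j)(\zeta_t-\zeta_j)\Big|\le W_G^*+TE.
\]
Indeed, the inner sum equals $|G|\sum f_t\zeta_t-\sum f_t\sum\zeta_t$, so the tests allow us to replace $\zeta$ by $\hat\zeta$. We then use $|f_t-f_j|\le2$.

Averaging the functions $\sgn(h(\cdot)-h(\xi_j))$ over a cell shows that, for the model $h$, $X_{+y'}-X_{-y'}\le2d_A$ and $X_{y-}-X_{y+}\le2d_B$. With $\bar X=\sum c_{yy'}X_{yy'}$, it follows that
\[
X_{+-}\le\bar X+2d_Ac_{-\cdot}+2d_Bc_{\cdot+},\qquad-X_{-+}\le-\bar X+2d_Ac_{+\cdot}+2d_Bc_{\cdot-}.
\]
Insert these bounds in \eqref{eq:split} and use $|n_+^An_-^B-n_-^An_+^B|\le n_+n_-$. We get
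\[
n_+n_-\big(\Gini(h)-\Delta_c(h)\big)\le\frac{W_A^*+TE}{\rho_A}+\frac{W_B^*+TE}{\rho_B}.
\]
Multiplying by $\min\{\rho_A,\rho_B/2\}$ and comparing with \eqref{eq:gain2} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
By symmetry between the groups, assume $\rho>\rho_A$. Let $p_A$ and $p_B$ be the positive rates determined by the given cell proportions.

\emph{The stream.} Group $B$ arrives first. Group $A$ follows in two halves, $A^1$ and $A^2$. Given a uniform sign $\sigma$, labels are independent, with positive rates $p_B$, $p_A$ and $p_A+\sigma\mu$ on the three segments. Here $\mu>0$ is a small constant. The features are the segment and an independent uniform number. For small $\mu$, the cell proportions lie in the given neighborhood with probability tending to one.

For any scores, let $r_i$ be the mean of $\sgn(s_t-s_j)$ over $A^i\times B$, and let $r_0$ be its mean over $A^2\times A^1$. Let $\omega_y$ be the limiting fraction of $A_y$ that lies in $A^2$. Then
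\[
\omega_y=\tfrac12+O(\mu),\qquad d:=\omega_+-\omega_-=\frac{\sigma\mu}{4p_A(1-p_A)}+O(\mu^2).
\]

By Azuma's inequality and Assumption~\ref{ass:prec}, on each segment $\sum_t\sgn(s_t-\varsigma)(\zeta_t-\E[\zeta_t\mid\sigma])=o(T)$ uniformly in $\varsigma\in\mathcal S_T$. In each double sum defining an AUC, we may therefore replace the two label indicators, one at a time, by their means. Up to $o(1)$, the Gini within $B$ is zero, the Gini within $A$ is $dr_0$, and
\[
X_{yy'}=\omega_yr_2+(1-\omega_y)r_1,\qquad\bar X=\bar\omega r_2+(1-\bar\omega)r_1,\qquad\bar\omega:=\sum_yc_{y\cdot}\omega_y.
\]
Substituting in \eqref{eq:split} gives
\begin{equation}\label{eq:lb2}
n_+n_-\Gini=n_+^An_-^A\,d\,\Big[r_0+(\rho_A^{-1}-1)\frac{r_2-r_1}2\Big]+O(T^2\Delta_c)+o(T^2).
\end{equation}
This identity holds for the learner and for any fixed model with finitely many values. It does not require $\mu$ to be small.

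\emph{The model.} For each $\sigma$, give scores $0$, $-\sigma$ and $\sigma$ to $B$, $A^1$ and $A^2$. Use the uniform feature to move a fraction $O(\mu)$ of one half of $A$ to score $0$, so that $\bar X=o(1)$. For this model, $\sigma$ times the bracket in \eqref{eq:lb2} is $\rho_A^{-1}+O(\mu)$. Its Gini is positive and of order $\mu$.

\emph{The learner.} Its value of $r_1$ is determined before $A^2$ arrives and is independent of $\sigma$. So $\sigma r_1\ge0$ with probability at least $1/2$. Put $\kappa_0=\mu^2$. If $\Delta_c(s)\le\kappa_0$, then $r_2=-r_1+O(\mu)+o(1)$. When both hold, $\sigma$ times the bracket is at most $1+O(\mu)+o(1)$. Therefore
\[
\Gini(s)\le(\rho_A+O(\mu)+o(1))\,\Gini(h).
\]
Since $\rho_A$ is continuous in the cell proportions, a small enough $\mu$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Use the preceding stream with groups of equal size and $p_A=p_B=\mu=\frac12$. The classifier accepts a random half of $B$, selected by the uniform feature. It also accepts $A^2$ if $\sigma=1$ and $A^1$ if $\sigma=-1$. Thus $\mathrm{KS}(h)=o(1)$. For $\sigma=1$ its true and false positive rates tend to $3/5$ and $1/3$, so its Gini tends to $4/15$. The case $\sigma=-1$ is symmetric.

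Let $\kappa=\mathrm{KS}(s)$. For every $\varsigma$, the means of $\sgn(\varsigma-s_j)$ over $A$ and over $B$ differ by at most $2\kappa$. Averaging $\varsigma$ over the scores of $A^1$, and then of $A^2$, gives
\[
r_1=-r_0/2+O(\kappa)+o(1),\qquad r_2=r_0/2+O(\kappa)+o(1).
\]
Apply \eqref{eq:lb2} with the group AUC weights, for which $\rho_A=1/3$ and $\Delta_c\le2\kappa$. The bracket equals $-4r_1+O(\kappa)+o(1)$, and $d$ has the sign of $\sigma$. With probability at least $1/2$ we have $\sigma r_1\ge0$, and then $\Gini(s)\le C\kappa+o(1)$.
\end{proof}

\end{document}
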